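# A short proof of the optimal scaling of the hyper-scaled NLP bound for maximum-entropy remote sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum-entropy remote sampling problem (MERSP) asks which $s$ out of $n$ observable Gaussian random variables carry the most information about a set of unobservable targets. Ponte, Fampa and Lee introduced the "hyper-scaled NLP bound" for MERSP, which has a new scaling parameter $\psi$. They found the optimal $\psi$ in closed form, also for singular covariance matrices, and they gave conditions under which it strictly improves the earlier NLP bound.

We give a short proof of this theorem in full generality. Earlier proofs of the underlying monotonicity differentiate a log-determinant and estimate an inverse matrix. We observe instead that, up to an explicit diagonal factor, scaling down the data matrix has the same effect as decreasing the variables of the relaxation. This gives one determinant inequality, which contains the monotonicity, its strictness, and an explicit lower bound on the improvement. We also give brief proofs of two companion theorems, on the spectral bound and on the Trace strategy.

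## 1. Introduction

Let $C$ be the covariance matrix of a Gaussian random vector indexed by the disjoint union of a set $N:=\{1,\dots,n\}$ of observable variables and a set $T$ of $t$ targets. We assume that $C[T,T]\succ0$, and we put

$$
B:=C[N,N],\qquad B_T:=B-C[N,T]\,C[T,T]^{-1}C[T,N].
$$

The matrix $B_T$ is the covariance matrix of the observable variables given the targets, so $B\succeq B_T\succeq0$. We exclude the vacuous case $B=0$. For an integer $0<s<n$, the *maximum-entropy remote sampling problem* is

$$
\max\{\operatorname{ldet}B[S,S]-\operatorname{ldet}B_T[S,S]\ :\ S\subset N,\ |S|=s\},\tag{MERSP}
$$

where $\operatorname{ldet}:=\log\det$.

**Literature.** MERSP goes back to [Bueso, Angulo and Alonso, 1998] and [Anstreicher, Fampa, Lee and Williams, 2001]. The latter paper gave a "spectral bound" and a "complementary NLP bound". The second of these extends the NLP bound of [Anstreicher, Fampa, Lee and Williams, 1999] for ordinary maximum-entropy sampling (see also [Fampa and Lee, 2022]). [Ponte, Fampa and Lee, 2026] generalized it to the hyper-scaled NLP (hNLP) bound. The central result on the hNLP bound is their Theorem 12, which identifies the optimal $\psi$. It rests on their Lemma 6 (the allowed range of $\psi$) and Lemma 11 (monotonicity in $\psi$), and it is completed by their Corollary 14 (strict improvement).

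For the simplest choice of the other parameters, the Identity strategy, monotonicity appeared in [Ponte, Fampa and Lee, 2025, Lemma 23]. A concise proof of the non-strict statement for that special case is in [Anstreicher, Fampa, Lee, Li and Ponte, 2026, Lemma 10]. All of these proofs determine the sign of a derivative.

For general parameters, the only proof that we know is that of [Ponte et al., 2026]. It writes the derivative as a trace involving the inverse of a matrix $L$, splits the trace using two auxiliary vectors, and bounds the pieces separately. A further argument, using $L\circ L^{-1}\succeq I_n$, gives strictness.

**Our approach.** We compare two values of $\psi$ directly. After a diagonal factor is removed, both determinants take the form $\det(I_n-P^{1/2}\operatorname{Diag}(u)P^{1/2})$, with the *same* matrix $P$, and the smaller value of $\psi$ has the smaller vector $u$. So these determinants are ordered, and the diagonal factor is handled by the concavity of the scalar logarithm. The comparison needs no derivative, no inverse of $L$, no nonsingularity assumption, and no separate argument for strictness. We read off the allowed range of $\psi$ from one factorization of $B_T$, in place of a chain of generalized Schur-complement equivalences.

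**Organization and Contributions.** In §2, we define the hNLP bound and put its matrices in a normal form. In §3, we prove the main theorem (Theorem 5). The new step is Lemma 3, which also quantifies the gain from scaling. The next two sections are not needed for the main theorem. In §4, we shorten the comparison with the spectral bound. In §5, we prove that the Trace and Identity strategies coincide after a suitable diagonal scaling, using the arithmetic-geometric mean inequality in place of optimality conditions and semidefinite duality. In §6, we indicate an extension. No result of [Ponte et al., 2026] is assumed.

**Further Notation.** We write $\mathbf e$ for the all-ones vector and $\operatorname{Diag}(x)$ for the diagonal matrix with diagonal $x$. Powers of vectors and inequalities between vectors are componentwise. The $i$-th largest eigenvalue and singular value are $\lambda_i(\cdot)$ and $\sigma_i(\cdot)$. The Moore-Penrose pseudoinverse of $B$ is $B^\dagger$, and $B^{\dagger/2}:=(B^\dagger)^{1/2}$. We freely use two textbook facts (see [Horn and Johnson, 1985]):

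- For square $X$ and $Z$, the products $XZ$ and $ZX$ have the same eigenvalues, so $\det(I_n-XZ)=\det(I_n-ZX)$.
- If $0\preceq X\preceq Z$, then $\det X\le\det Z$.

## 2. The hyper-scaled NLP bound

Let $C_1,C_2\succeq0$ have order $n$. For $\Phi\in\mathbb R^n_{++}$, let $C_k^\Phi:=\operatorname{Diag}(\Phi)C_k\operatorname{Diag}(\Phi)$. Throughout, the parameters $d,p\in\mathbb R^n_{++}$ and $\gamma>0$ satisfy

$$
p\ge\mathbf e,\qquad \gamma d_i\le\exp(p_i-\sqrt{p_i})\quad(i\in N),\tag{1}
$$

and $D:=\operatorname{Diag}(d)$. For $x\in[0,1]^n$, symmetric $K$, and $\psi>0$, let

$$
L_x(K):=\operatorname{Diag}((\gamma d)^x)+\gamma\operatorname{Diag}(x^{p/2})(K-D)\operatorname{Diag}(x^{p/2}),
$$

$$
f_1(x;\psi):=\operatorname{ldet}L_x(\psi C_1^\Phi)-s\log\psi,\qquad
f(x;\psi):=f_1(x;\psi)-\operatorname{ldet}L_x(C_2^\Phi).
$$

With $d$ chosen so that $D\succeq C_2^\Phi$, the *hNLP bound* is

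$$
z_{\rm hNLP}(C_1,C_2,s;\psi):=\sup\{f(x;\psi)\ :\ \mathbf e^\top x=s,\ x\in[0,1]^n\}.\tag{hNLP}
$$

We set $\log0:=-\infty$, and we leave out the points at which $L_x(C_2^\Phi)$ is singular, because $f$ is undefined there. If $C_1,C_2\succ0$, then Lemma 1 below shows that $f$ is finite and continuous, so the supremum is attained.

At a feasible binary $x$ with support $S$, the matrix $L_x(K)$ is block diagonal with blocks $\gamma K[S,S]$ and $I_{n-s}$. Hence $f(x;\psi)=\operatorname{ldet}C_1[S,S]-\operatorname{ldet}C_2[S,S]$. This gives two upper bounds for MERSP:

- the *original bound* $z(\psi):=z_{\rm hNLP}(B,B_T,s;\psi)$;
- for $C\succ0$, the *complementary bound*
$$\bar z(\psi):=z_{\rm hNLP}(B^{-1},B_T^{-1},n-s;\psi)+\operatorname{ldet}B-\operatorname{ldet}B_T.$$

The second relies on the identity $\det X[S,S]=\det X\cdot\det\big(X^{-1}[N\setminus S,N\setminus S]\big)$. For $\Phi=\mathbf e$, the value $\bar z(1)$ is the complementary NLP bound.

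We call $\psi>0$ *admissible* if $C_2\succeq\psi C_1$, or equivalently $C_2^\Phi\succeq\psi C_1^\Phi$. These are the values over which [Ponte et al., 2026] optimize. The reason is that (1) and $D\succeq C_2^\Phi\succeq\psi C_1^\Phi$ make $f(\cdot\,;\psi)$ concave on $0<x\le\mathbf e$ [Anstreicher et al., 2001, Theorem 4.1]. Our proofs do not use this concavity.

The usual strategies choose $D\succeq C_2^\Phi$ as the least multiple of $I_n$ (*Identity*), as the least multiple of the diagonal part of $C_2^\Phi$ (*Diagonal*), or with least trace (*Trace*). They then take $\gamma\in[1/\max_id_i,\,1/\min_id_i]$ and the least $p$ allowed by (1). None of these choices involves $\psi$. Except in §5, we allow any fixed $\Phi,d,p,\gamma$ satisfying the conditions above.

The inequality $y\le x$ in the following normal form also occurs in the proof of [Ponte et al., 2026, Lemma 11].

**Lemma 1.** *For $x\in[0,1]^n$, let $y_i:=(\gamma d_i)^{1-x_i}x_i^{p_i}$, $Y:=\operatorname{Diag}(y)$ and $R:=\operatorname{Diag}((\gamma d)^{x/2})$. Then $0\le y\le x$. For symmetric $K$ and $A:=D^{-1/2}KD^{-1/2}$,*

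$$
L_x(K)=R\,\big(I_n-Y+Y^{1/2}AY^{1/2}\big)\,R.\tag{2}
$$

*In particular, $L_x(K)$ is positive semidefinite (resp., positive definite) whenever $K$ is.*

*Proof.* If $x_i=0$, then $y_i=0$. Otherwise, $\gamma d_i\le\exp(p_i-1)$ and $x_i\le\exp(x_i-1)$ give

$$y_i\le x_i\big(x_i\exp(1-x_i)\big)^{p_i-1}\le x_i.$$

To get (2), substitute $\gamma^{1/2}\operatorname{Diag}(x^{p/2})=RY^{1/2}D^{-1/2}$ into the definition of $L_x(K)$. Because $0\preceq Y\preceq I_n$, the middle factor in (2) is $\succeq\min\{1,\lambda_n(A)\}I_n$. ∎

## 3. Choosing the parameter $\psi$

We first find the largest admissible $\psi$, and then we show that a larger $\psi$ is never worse.

### 3.1. The admissible values

Let $E:=C[T,T]^{-1/2}C[T,N]B^{\dagger/2}$. Define

$$
\psi^*:=1-\sigma_1^2(E)\qquad\text{and, for }C\succ0,\qquad \bar\psi^*:=1/\lambda_1\big(B_T^{1/2}B^{-1}B_T^{1/2}\big).
$$

**Lemma 2.**

*(i) For $C\succeq0$, we have $B_T\succeq\psi B$ if and only if $\psi\le\psi^*$. Moreover, $\psi^*>0$ if and only if*

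$$
C[T,T]-C[T,N]B^\dagger C[N,T]\succ0.\tag{3}
$$

*(ii) For $C\succ0$, we have $B_T^{-1}\succeq\psi B^{-1}$ if and only if $\psi\le\bar\psi^*$. Moreover, $\bar\psi^*\ge1$, with strict inequality if and only if $\operatorname{rank}C[N,T]=n$.*

*Proof.* Let $H:=C[T,T]^{-1/2}C[T,N]$. Because $B-H^\top H=B_T\succeq0$, the matrix $H$ vanishes on $\ker B$. Hence $H=EB^{1/2}$, and

$$
B_T=B^{1/2}(I_n-E^\top E)B^{1/2}.\tag{4}
$$

(i) By (4), $B_T\succeq\psi B$ says that $\|Ev\|^2\le(1-\psi)\|v\|^2$ for all $v$ in the range of $B$. This subspace is nonzero, and $E$ vanishes on its orthogonal complement. So the condition is $\sigma_1^2(E)\le1-\psi$. The matrix in (3) equals $C[T,T]^{1/2}(I_t-EE^\top)C[T,T]^{1/2}$, which is positive definite exactly when $\sigma_1(E)<1$.

(ii) For the first claim, multiply on both sides by $B_T^{1/2}$. Next, $B_T^{1/2}B^{-1}B_T^{1/2}$ has the same eigenvalues as $B^{-1/2}B_TB^{-1/2}=I_n-E^\top E$. Thus $1/\bar\psi^*=1-\lambda_n(E^\top E)$, and it remains to note that $\operatorname{rank}E=\operatorname{rank}C[N,T]$. ∎

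### 3.2. The optimal value

**Lemma 3.** *If $0\preceq K\preceq D$, $0<\theta\le1$ and $x\in[0,1]^n$, then*

$$
\det L_x(\theta K)\ \ge\ \det L_x(K)\prod_{i\in N}(1-x_i+\theta x_i).
$$

*Proof.* With the notation of Lemma 1, let $P:=I_n-A$, so that $0\preceq P\preceq I_n$. Define

$$
w_i:=1-(1-\theta)y_i,\qquad W:=\operatorname{Diag}(w),\qquad U:=\theta\,YW^{-1}.
$$

From $y\le x\le\mathbf e$, we have $w_i\ge1-x_i+\theta x_i\ge\theta$, and so $0\preceq U\preceq Y$. For the matrix $\theta K$, the middle factor in (2) is

$$
I_n-Y+\theta Y^{1/2}AY^{1/2}=W-\theta Y^{1/2}PY^{1/2}=W^{1/2}\big(I_n-U^{1/2}PU^{1/2}\big)W^{1/2}.\tag{5}
$$

Taking determinants, and using $\det(I_n-XZ)=\det(I_n-ZX)$, we obtain

$$
\begin{aligned}
\det L_x(\theta K)&=(\det R)^2\,\det\big(I_n-P^{1/2}UP^{1/2}\big)\,\det W,\\
\det L_x(K)&=(\det R)^2\,\det\big(I_n-P^{1/2}YP^{1/2}\big),
\end{aligned}
$$

where the second line is the case $\theta=1$ of the first. The lemma follows from

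$$I_n-P^{1/2}UP^{1/2}\succeq I_n-P^{1/2}YP^{1/2}\succeq I_n-P\succeq0$$

and $\det W\ge\prod_i(1-x_i+\theta x_i)$. ∎

For $0<\theta<1$ and $x\in[0,1]^n$, let

$$
\delta(x,\theta):=\sum_{i\in N}\big(\log(1-x_i+\theta x_i)-x_i\log\theta\big).
$$

By the strict concavity of the logarithm, $\delta(x,\theta)\ge0$, with equality exactly when $x$ is binary. So the next statement contains both the weak and the strict part of [Ponte et al., 2026, Lemma 11].

**Corollary 4.** *Let $x\in[0,1]^n$ satisfy $\mathbf e^\top x=s$. If $0<\psi<\psi'$ and $\psi'C_1^\Phi\preceq D$, then*

$$
f_1(x;\psi)\ \ge\ f_1(x;\psi')+\delta(x,\psi/\psi').
$$

*Proof.* Take logarithms in Lemma 3, with $K:=\psi'C_1^\Phi$ and $\theta:=\psi/\psi'$. Then subtract $s\log\psi=s\log\psi'+\sum_ix_i\log\theta$. ∎

**Theorem 5** ([Ponte et al., 2026, Theorem 12 and Corollary 14]).

*(a) If $C\succ0$, then $\bar\psi^*$ minimizes the complementary bound $\bar z(\psi)$ over the admissible $\psi$.*

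*(b) If $C\succeq0$ satisfies (3), then $\psi^*$ minimizes the original bound $z(\psi)$ over the admissible $\psi$.*

*(c) Let $C\succ0$. If $\operatorname{rank}C[N,T]<n$, then no admissible $\psi$ improves on $\bar z(1)$. If $\operatorname{rank}C[N,T]=n$ and the complementary relaxation with $\psi=\bar\psi^*$ has a non-binary optimal solution $\hat x$, then*

$$
\bar z(1)-\bar z(\bar\psi^*)\ \ge\ \delta(\hat x,1/\bar\psi^*)\ >\ 0.
$$

*Proof.* Let $\psi':=\bar\psi^*$ in (a) and (c), where the cardinality is $n-s$, and let $\psi':=\psi^*$ in (b). By Lemma 2, the admissible values form the nonempty interval $(0,\psi']$. We have $\psi'C_1^\Phi\preceq C_2^\Phi\preceq D$, and $L_x(C_2^\Phi)$ does not depend on $\psi$. So Corollary 4 gives

$$
f(x;\psi)\ \ge\ f(x;\psi')+\delta(x,\psi/\psi')\tag{6}
$$

for every feasible $x$ and every $\psi\in(0,\psi')$. Dropping $\delta\ge0$ and taking suprema proves (a) and (b).

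For (c), if the rank is less than $n$, then $\bar\psi^*=1$ by Lemma 2, and (a) applies. If the rank is $n$, then $\bar\psi^*>1$, and we use (6) with $\psi=1$ and $x=\hat x$. All of its terms are finite, by Lemma 1. ∎

**Remark 6.** The factor in Lemma 3 cannot be improved in general, because equality holds when $K=D$ and $\gamma d=p=\mathbf e$.

The lemma also has a probabilistic reading, which the proof does not need. Let $S$ contain each $i\in N$ independently with probability $y_i$. The determinant of the middle factor in (2) is the expectation of $\det A[S,S]$, as in the "softmax extension" of [Gillenwater, Kulesza and Taskar, 2012]. Passing from $Y$ to $U$ is the standard exponential tilting of this distribution by $\theta^{|S|}$. The comparison of the two determinants is then an instance of the correlation inequality of [Harris, 1960], for the nonincreasing set functions $\theta^{|S|}$ and $\det A[S,S]$.

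## 4. Comparison with the spectral bound

Let $C\succ0$. For $\eta\in\mathbb R^n$, let $D_\eta$ be the diagonal matrix with entries $\exp(\eta_i/2)$. Put $B^\eta:=D_\eta BD_\eta$ and $B_T^\eta:=D_\eta B_TD_\eta$, and define

$$
v(\eta):=\sum_{\ell=1}^{s}\log\frac{\lambda_\ell(B^\eta)}{\lambda_{n-\ell+1}(B_T^\eta)},\qquad
\Delta(\eta):=\sum_{\ell=1}^{n-s}\log\frac{\lambda_{s+\ell}(B^\eta)}{\lambda_\ell(B_T^\eta)}.
$$

The *spectral bound* is $z_{\mathcal S}:=\inf_\eta v(\eta)$. The last sentence of the next theorem, for $\Phi=\mathbf e$, is [Ponte et al., 2026, Theorem 5]. We follow the plan of their proof, but we replace its eigenvector compression and interlacing by Weyl's inequality. This states that $\lambda_{i+j-1}(X+Z)\le\lambda_i(X)+\lambda_j(Z)$ for symmetric $X,Z$ of order $n\ge i+j-1$ (see [Horn and Johnson, 1985, §4.3]).

**Theorem 7.** *For $C\succ0$, every admissible $\psi$ and every $\eta\in\mathbb R^n$,*

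$$
\bar z(\psi)\le v(\eta)+\Delta(\eta)-(n-s)\log\psi.
$$

*If $\operatorname{rank}C[N,T]\le s$, then $\Delta(\eta)\le0$ for all $\eta$. Consequently, $\bar z(1)\le z_{\mathcal S}$ if $t\le s$, or if $\operatorname{rank}C[N,T]\le s$, or if $\Delta(\hat\eta)\le0$ at a minimizer $\hat\eta$ of $v$.*

*Proof.* Admissibility gives $0\prec L_x(\psi C_1^\Phi)\preceq L_x(C_2^\Phi)$, so

$$\bar z(\psi)\le\operatorname{ldet}B-\operatorname{ldet}B_T-(n-s)\log\psi.$$

Each eigenvalue of $B^\eta$ and of $B_T^\eta$ occurs exactly once in $v(\eta)+\Delta(\eta)$, so this sum equals $\operatorname{ldet}B-\operatorname{ldet}B_T$. This proves the first claim.

If $\operatorname{rank}C[N,T]\le s$, as is the case when $t\le s$, then $\lambda_{s+1}(B^\eta-B_T^\eta)=0$. Weyl's inequality gives $\lambda_{s+\ell}(B^\eta)\le\lambda_\ell(B_T^\eta)$ for $1\le\ell\le n-s$, and so $\Delta(\eta)\le0$. ∎

## 5. Choosing the g-scaling parameter $\Phi$

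[Ponte et al., 2026] select the generalized-scaling (g-scaling) vector $\Phi$ by solving

$$
\min\Big\{\lambda_1(C_2^\Phi)\ :\ \Phi\in\mathbb R^n_{++},\ \prod_{i\in N}\Phi_i\ge1\Big\}.\tag{7}
$$

**Theorem 8** ([Ponte et al., 2026, Theorem 16]). *Let $\hat\Phi$ be optimal for (7), with value $\tau$. Then $\tau I_n$ is the unique diagonal matrix of least trace that is $\succeq C_2^{\hat\Phi}$. Hence the Trace and Identity strategies coincide for $\Phi=\hat\Phi$.*

*Proof.* Clearly $\tau I_n\succeq C_2^{\hat\Phi}$. Suppose that $\operatorname{Diag}(u)\succeq C_2^{\hat\Phi}$, and let $\mu$ be the geometric mean of the $u_i\ge0$. If $u>0$, then $\Phi_i:=\hat\Phi_i\sqrt{\mu/u_i}$ is feasible for (7) and satisfies $C_2^\Phi\preceq\mu I_n$. Therefore $\tau\le\mu$. Applying this to $u+\varepsilon\mathbf e$ and letting $\varepsilon\downarrow0$ covers the case in which some $u_i=0$.

By the arithmetic-geometric mean inequality, $n\tau\le n\mu\le\mathbf e^\top u$. If $\mathbf e^\top u=n\tau$, then equality holds in that inequality, and so $u=\tau\mathbf e$. ∎

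## 6. Outlook

[Ponte et al., 2026] propose studying different g-scalings for $C_1$ and $C_2$. Lemma 3 extends to that setting, because (5) treats each coordinate separately. For $\theta\in(0,1]^n$ and $\Theta:=\operatorname{Diag}(\theta)$, the same proof with $w_i:=1-(1-\theta_i)y_i$ and $U:=\Theta YW^{-1}$ gives

$$
\det L_x(\Theta^{1/2}K\Theta^{1/2})\ \ge\ \det L_x(K)\prod_{i\in N}(1-x_i+\theta_ix_i)\qquad(0\preceq K\preceq D).
$$

We do not know a counterpart of Lemma 2 for such vector scalings, and so we leave open the choice of a best one.
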